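# Supervised Reward Inference with Polynomially Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised reward inference (SRI) learns to read rewards from behavior by watching a demonstrator perform tasks with known rewards. It is Bayes-optimal in the limit of infinitely many tasks. We ask how many tasks are needed when the demonstrator optimizes, exactly or at any temperature, under unknown beliefs and a completely unrestricted bias. We show that SRI, like every method that collects its data in advance, needs a number of tasks exponential in the reward dimension. Our main result is that polynomially many tasks suffice if some of them are assigned *after* the behavior of interest is seen. For any known log-concave prior, our learner samples the full reward posterior to any accuracy in total variation. Its task count depends only on that accuracy, the reward dimension, the length of a demonstration, and the dimension of a class containing the beliefs. It needs no margin, smoothness, invertibility or temperature bound, and it succeeds even though neither the beliefs nor the bias can be learned from polynomially many tasks. For linear beliefs and a uniform prior on a cube, it also runs in polynomial time.

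## 1 Introduction

People reveal their goals imperfectly. They misjudge the effects of their actions, avoid effort, follow habits, and gesture at what they want. Behavior alone cannot separate these traits from the reward (Armstrong & Mindermann, 2018), so several methods first observe the same person on tasks whose rewards are known. Schwarzer et al. (2025) give the most direct version, Supervised Reward Inference (SRI), which regresses rewards on behavior. They prove that it is asymptotically Bayes-optimal.

That theorem leaves the cost of supervision open. Every known-reward task takes human effort, and an unrestricted bias has a free parameter for each of exponentially many behaviors. One might expect that Bayes-optimal inference requires either a small model of the bias or exponentially many tasks.

For datasets collected in advance, this expectation is correct. **Every such method needs exponentially many tasks**, even in a small deterministic MDP where the demonstrator's beliefs are known.

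We show that the obstacle disappears with one change to the protocol. After seeing the behavior to be interpreted, the learner may assign further known-reward tasks, which we call *probes*. **With probes, polynomially many tasks suffice for Bayes-optimal reward inference under an arbitrary bias, unknown beliefs, and any temperature.** The learner never recovers a model of the demonstrator. It uses supervised learning to decide where to probe and to predict $d$ numbers, where $d$ is the reward dimension. The probes supply the rest of the likelihood.

## 2 Related Work

We know of no earlier polynomial bound on the number of tasks needed for Bayes-optimal inference when the beliefs are unknown and the bias is unrestricted.

**Learning from known rewards.** Reddy et al. (2018) fit a demonstrator's internal dynamics, and Shah et al. (2019) fit a differentiable planner. Both require a model class for the whole demonstrator. SRI requires a class containing the posterior mean, which also depends on the bias. We require a class for the beliefs only. Repeated inverse reinforcement learning (Amin et al., 2017) also chooses tasks, but for an optimal demonstrator.

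**Simulation-based inference.** Regressing parameters on simulated data is the method of Fearnhead & Prangle (2012). Sequential methods choose simulations after seeing the observation (Papamakarios & Murray, 2016). In this language, our demonstrator is an exponential family whose base measure and sufficient statistic are both unknown. The exchange algorithm (Murray et al., 2006; Wang, 2020) dispenses with the base measure but needs the statistic. Pacchiardi & Dutta (2022) fit both from advance data and then run the exchange algorithm. Li & Tang (2026) give non-asymptotic guarantees for learned summaries under regularity conditions. In our setting the statistic cannot be learned first (Proposition 2a).

**Techniques we borrow.** We use shallow ellipsoid cuts (Grötschel et al., 1988), one trained predictor per round (Ross & Bagnell, 2010), and variational divergence estimation (Nguyen et al., 2010). We also use the link between overlap and second differences of a log-partition function (Štefankovič et al., 2009), the acceptance-ratio identity of Bennett (1976), and the proximal sampler (Lee et al., 2021; Chen et al., 2022).

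## 3 Background

A *task* is a parameter $\theta\in\mathbb R^d$ that determines a reward $R_\theta$ on the states of an MDP. Returns are normalized, so the return of a policy is the average of the reward under its occupancy measure.

A *behavior* $\tau$ belongs to a finite set $\mathcal T$. It may be a trajectory, a tuple of trajectories, a gesture, or a deterministic policy, and $\log|\mathcal T|$ measures its length. A *demonstrator* is a family $(P_\theta)$ of distributions on $\mathcal T$.

The target task is drawn from a prior $\rho$, and the learner sees $\tau\sim P_\theta$. A policy is Bayes-optimal when it is optimal for $\bar R=\mathbb E[R_\theta\mid\tau]$ (Ramachandran & Amir, 2007). *Regret* is the expected shortfall in return relative to such a policy.

### 3.1 Subjectively Rational Demonstrators

Let $\mathcal G$ be a class of maps $\Psi:\mathcal T\to\mathbb R^d$.

**Definition 3.1.** A demonstrator is *subjectively rational over $\mathcal G$* if it has the form

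$$P_\theta(\tau)=\nu(\tau)\,e^{\langle\theta,\Psi^*(\tau)\rangle}/Z(\theta)\tag{1}$$

for some $\Psi^*\in\mathcal G$ and some nonzero $\nu:\mathcal T\to[0,\infty)$, or is a pointwise limit of a sequence of such demonstrators.

The *beliefs* $\Psi^*$ say what the demonstrator expects a behavior to accomplish or convey. They absorb the inverse temperature. The *bias* $\nu$ is arbitrary, and covers effort, habit, and inability to perform some behaviors.

The definition includes maximum-entropy demonstrators (Ziebart et al., 2008). If $\mathcal G$ is closed under positive scaling, it also includes every exact maximizer of $\langle\theta,\Psi(\tau)\rangle-c(\tau)$, for arbitrary costs $c(\tau)\in\mathbb R\cup\{\infty\}$ and ties broken by a fixed ranking. To see this, use beliefs $\beta\Psi$ and bias $\exp(-\beta c-\sqrt\beta\,\mathrm{rank})$, and let $\beta\to\infty$. One example is reaching for the grid point nearest a mirrored or rescaled goal, as in the Psychic demonstrations of Schwarzer et al.

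A *comparison* is a test of the form $\langle w,\Psi(\tau)-\Psi(\tau')\rangle\ge t$. The *dimension* $p$ of $\mathcal G$ is the VC dimension of these tests, viewed as classifiers of $(\tau,\tau',w,t)$ indexed by $\Psi$. Linear beliefs $\Psi=A\phi$, with known features $\phi(\tau)\in\mathbb R^D$, have $p\le dD$. By Goldberg & Jerrum (1995), $p$ is also polynomial in the size of the model for ReLU networks, and for expected feature counts under unknown tabular dynamics and an unknown discount.

## 4 Supervised Reward Inference with Probes

**Definition 4.1.** To *assign* a task $x$ is to receive one independent draw from $P_x$. A learner knows $\rho$ and $\mathcal G$ and assigns tasks adaptively. It is *amortized* if it assigns all of them before seeing the target behavior. Its cost is the total number of tasks assigned, in training and at inference.

SRI is amortized. Our learner, Algorithm 1, is not. It works with the convex function $V(x)=-\log P_x(\tau)$, which it cannot evaluate directly. In training it draws tasks from $\rho$, treats their behaviors as targets, and uses the known tasks to supervise steps 1 and 3.

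> **Algorithm 1: SRI with probes** (specified fully in Appendix A)
>
> **Input:** a target behavior $\tau$.
>
> 1. **Localize.** Shrink an ellipsoid around the unknown task. Each cut compares $\tau$ with a probe response, using a member of $\mathcal G$ trained for that round.
> 2. **Measure curvature.** On request, evaluate $V$ up to an affine function by measuring how much the responses to nearby tasks overlap.
> 3. **Predict the slope.** Obtain the linear part of $V$ from a least-squares predictor.
> 4. **Sample.** Run a log-concave sampler using steps 2 and 3.

## 5 Theoretical Results

Can the reward posterior be found with far fewer tasks than it takes to learn the demonstrator? The following theorem, stated formally and proved in Appendix A, shows that it can.

**Main Theorem, Paraphrased** (Bayes Optimality from Polynomially Many Tasks).

*Assumptions:* **1)** The prior is known and log-concave. **2)** The demonstrator is subjectively rational over a class of dimension $p$.

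**Claim:** With $\mathrm{poly}(d,p,\log|\mathcal T|,1/\varepsilon)$ tasks, Algorithm 1 samples the posterior to within $\varepsilon$ in total variation, on average over the target behavior. For linear rewards of unit scale, it yields one reward whose optimal policies have regret at most $2\varepsilon$ under every choice of dynamics.

*Proof sketch.*

Step 1: **Localization.** Under the true beliefs, a probe that explains $\tau$ poorly gives a valid cut. In each round we choose beliefs that cut as often as possible without contradicting a training task. The total number of cuts is bounded, so in most rounds even the true beliefs would rarely cut. This certifies that $V$ is polynomially bounded on a sizable ball inside the ellipsoid.

Step 2: **Curvature.** Second differences of $V$ do not depend on $\tau$. They are determined by overlaps between response distributions, which can be estimated without identifying the beliefs.

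Step 3: **Slope.** A training task is an exact posterior sample given its own behavior. We convert this one sample into a bounded, nearly unbiased label for the missing slope.

Step 4: **Sampling.** We replace $V$ by a Lipschitz convex function that defines almost the same distribution and can be evaluated from Steps 2 and 3. ∎

The next two results, proved in Appendix B, explain the form of this guarantee.

**Theorem 1** (Amortized inference is exponentially expensive). For each $d\ge2$ there is a deterministic MDP with $O(d)$ states and bounded linear rewards, together with a uniform prior, known beliefs, and $\log|\mathcal T|\le d$, such that the following holds. Every amortized learner that uses at most $2^d/(400d)$ tasks has regret at least $1/40$ for some bias. At zero temperature this remains true with unlimited demonstrations per task.

**Proposition 2** (Limits of probing). Consider any learner that uses $K$ tasks, including probes.

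**(a)** The average over target behaviors cannot be replaced by a maximum. There are a subjectively rational demonstrator with $|\mathcal T|=2$ and $p\le d$, and a behavior of positive probability, for which the total variation error is at least $1-(K+1)2^{-d}$.

**(b)** The bias cannot be redrawn in each episode. There is a mixture of exact maximizers with common known beliefs, $d=1$ and $|\mathcal T|=3\cdot2^n$, for which the regret is at least $(1-K2^{-n})/4$.

Part (b) rules out a polynomial Bayes-optimality theorem for arbitrary behavior. Accurate estimation from several demonstrations is still possible when some linear readout of behavior points in the right direction. Appendix C proves this with no prior at all.

**Theorem 3** (Beyond subjective rationality). Let $\Theta$ be compact and convex with diameter at most 1. Let $\|\phi(\tau)\|\le1$ and $b(\theta)=\mathbb E_{P_\theta}\phi$. Suppose that an unknown matrix with $\|A^*\|_F\le B$ satisfies

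$$\langle x-\theta,\;A^*(b(x)-b(\theta))\rangle\ge\|x-\theta\|^2-\eta\qquad(x,\theta\in\Theta).$$

Fix any sequence $\theta_1,\dots,\theta_K\in\Theta$. Each task is shown through $N$ independent demonstrations and revealed after the learner's estimate. With $n$ probes per task, a projected gradient method achieves

$$\frac1K\sum_k\mathbb E\|\hat\theta_k-\theta_k\|^2\le2\eta+\frac{B^2}N+\frac{4B}{\sqrt n}+\frac{4B}{\sqrt K}.$$

## 6 Conclusion

For subjectively rational demonstrators, the timing of supervision separates exponential from polynomial cost. An arbitrary bias cannot be learned in advance, but its effect on one posterior can be measured on demand.

The polynomial we obtain has high degree, so Algorithm 1 establishes feasibility and is not yet a practical protocol. It also requires a known log-concave prior and a demonstrator who remains available and unchanged. Finding the best exponents, and extending Bayes optimality to demonstrators who only approximately satisfy (1), remain open.

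# Supplementary Materials

## A Proof of the Main Theorem

Section A.1 fixes notation, Sections A.2–A.5 analyze the four steps, and Section A.6 assembles them. Section A.7 treats running time.

### A.1 Preliminaries

Until Section A.6, the demonstrator has the form (1), and $\rho$ is uniform on a convex body $\Theta\subset\mathbb R^d$ with $d\ge2$. We make the customary measurability assumptions on $\mathcal G$.

**Notation.** Let $Q=\lceil Q_0+d+p+\log|\mathcal T|+1/\varepsilon\rceil$, where the absolute constant $Q_0$ is chosen last. *Polynomial* means at most $Q^{O(1)}$, and *negligible* means at most $Q^{O(1)}e^{-Q}$. All implied constants are absolute. Set

$$L=3Q,\qquad\chi=2Q^2,\qquad r=\frac1{4d^{3/2}},\qquad\Lambda=9\chi d^{3/2}L.$$

Write $B_t$ for the ball of radius $t$ about the origin. If a step is undefined or exceeds its budget, the learner returns an arbitrary value.

The function $V(x)=-\log P_x(\tau)$ is smooth, convex and nonnegative. It differs from $\log Z$ by an affine function.

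A *frame* is an ellipsoid $E$ with affine coordinates in which $E=B_1$. We always compute in the current frame and transform beliefs by the adjoint map. This preserves (1) and the form of comparisons. A frame is *good* for $\tau$ if $B_r\subset\Theta$ and $V\le\Lambda$ on $B_r$.

We use three published facts.

**Fact 1** (Uniform convergence). Suppose a family of $[0,1]$-valued functions induces at most $\Gamma$ value vectors on any $K$ points. With probability at least $1-e^{-Q}$, all its empirical means on $K$ i.i.d. points are within $O(\sqrt{(\log\Gamma+Q)/K})$ of their expectations. If each value depends on $\Psi$ through at most $k$ comparisons, Sauer's lemma gives $\Gamma\le(kK+1)^p$.

**Fact 2** (Shallow cuts; Grötschel et al., 1988, Chapter 3). For a unit vector $u$, the set $\{y\in B_1:\langle u,y\rangle\ge-1/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-c_0/d}\,\mathrm{vol}(B_1)$, where $c_0>0$ is absolute.

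**Fact 3** (Proximal sampler; Chen et al., 2022). Let $\mu$ be $\kappa$-strongly log-concave. From $X$, draw $Y\sim N(X,hI)$, and draw the next point from the density proportional to $\mu(x)e^{-\|x-Y\|^2/(2h)}$. Each step divides the KL divergence to $\mu$ by at least $(1+\kappa h)^2$.

### A.2 Localization

**Lemma A.1** (One probe gives one inequality). Let $\theta\sim\rho$ and $\tau\sim P_\theta$. Let $\tau'\sim P_x$ be a fresh response, where $x$ may depend on everything before it. Except with probability $2e^{-Q}$,

$$\langle\theta-x,\;\Psi^*(\tau)-\Psi^*(\tau')\rangle\ \ge\ V(x)-L\ \ge\ -L.\tag{2}$$

*Proof.* By (1), the left side equals $V(x)-V(\theta)-\log\frac{P_\theta(\tau')}{P_x(\tau')}$. We have $\Pr(V(\theta)>2Q)\le|\mathcal T|e^{-2Q}\le e^{-Q}$. The likelihood ratio has conditional mean 1, so it exceeds $e^Q$ with probability at most $e^{-Q}$. ∎

**Lemma A.2** (Localization). Let $\delta$ be inverse polynomial. Polynomially many tasks suffice to train and run a procedure that maps a fresh behavior $\tau$ to a frame $E$ such that, with probability at least $1-\delta$, $E$ is good and contains $\theta$.

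*Proof.* **The procedure.** Start from an ellipsoid $E_1\supset\Theta$ of volume at most $d^d\,\mathrm{vol}(\Theta)$, which exists by John's theorem. A task becomes *frozen* after $J=\lceil(d/c_0)(d\log d+2Q)\rceil$ cuts, and nothing further is done to it.

In each round, an unfrozen task has the $2d$ test points $\pm e_i/(4d)$ in its current frame. If all of them lie in $\Theta$, probe each test point $x$, obtain $\tau_x$, and put $g_x^\Psi=\Psi(\tau)-\Psi(\tau_x)$. We say that $\Psi$:

- *fires at level $\lambda$* if the task is unfrozen, and either a test point lies outside $\Theta$ or $\|g_x^\Psi\|_\infty\ge4dL\lambda$ for some $x$;
- *errs* if $\langle\theta-x,g_x^\Psi\rangle<-L$ for some probed $x$.

Round $t$ uses trained beliefs $\Psi_t$, and makes a cut when $\Psi_t$ fires at level 1. If a test point $x$ lies outside $\Theta$, choose a unit $u$ with $\langle u,y-x\rangle\ge0$ on $\Theta$. Otherwise take $u=g_x^{\Psi_t}/\|g_x^{\Psi_t}\|$ for an $x$ that caused the firing. Then apply Fact 2. Unless $\Psi_t$ errs,

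$$\langle u,\theta\rangle\ge-\|x\|-\frac1{4d}=-\frac1{2d},$$

so the cut does not remove $\theta$.

The procedure picks $t$ uniformly from $\{1,\dots,T\}$ and returns the frame $E_t$ at the start of round $t$.

**Training.** Given $\Psi_1,\dots,\Psi_{t-1}$, draw $K$ fresh tasks from $\rho$ and run each up to the probes of round $t$. Among the beliefs that err on none of these tasks in round $t$, let $\Psi_t$ fire at level 1 on the most. By Lemma A.1, $\Psi^*$ is a candidate except with negligible probability. We use only the following consequence.

> $(*)$ $\Psi_t$ errs on no training task in round $t$, and it fires at level 1 at least $1/\chi$ times as often as $\Psi^*$ fires at level $\chi$.

Erring and firing depend on $O(d^2)$ comparisons. By Fact 1, a polynomial $K$ estimates all these probabilities to any inverse-polynomial accuracy $\xi$. Condition on this and on $(*)$ in every round.

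**Analysis.** For a fresh task, let $\alpha_t$ be the probability of a cut in round $t$, so that $\sum_t\alpha_t\le J$. Imagine also making the probes of the returned round. There are three bad events.

1. The frame has lost $\theta$. This requires an error, so it has probability at most $T\xi$.
2. The task is frozen and $\theta\in E_t$. A frozen frame has $\rho(E_t)\le e^{-2Q}$, and $E_t$ is independent of $\theta$ given $\tau$. For each $\tau$ and each such frame, $\int_{E_t}P_\theta(\tau)\,d\rho\le e^{-2Q}$. Summing over $\tau$ bounds the probability by $e^{-Q}$.
3. $\Psi^*$ fires at level $\chi$. In round $t$ this has probability at most $\chi(\alpha_t+\xi)+\xi$. The average over $t$ is at most $\chi J/T+2\chi\xi$.

Suppose none of these occurs and (2) holds at all test points. Then each test point lies in $\Theta$ and satisfies

$$V(x)\le L+\|\theta-x\|\,\|g_x^{\Psi^*}\|\le L+2\sqrt d\cdot4dL\chi\le\Lambda.$$

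The convex hull of the test points contains $B_r$, so the frame is good. Taking $T=\lceil4\chi J/\delta\rceil$ and $\xi=\delta/(4T+8\chi)$ completes the proof. ∎

*Remark.* The parameters $r$ and $\Lambda$ do not depend on $\delta$. We can therefore choose $\delta$ after all the later accuracy parameters.

### A.3 Measuring curvature

Fix $\tau$ and a good frame. Let $C=\Theta\cap B_1$, and let $q\propto e^{-V}\mathbf 1_C$ be the posterior conditioned on the frame. Define

$$\ell=\nabla V(0),\qquad U(x)=V(x)-V(0)-\langle\ell,x\rangle,\qquad C_M=\{x\in C:U(x)\le M\}.$$

Then $U$ is convex and nonnegative, with $U(0)=0$.

**Lemma A.3** (Geometry of a good frame).

**(a)** For a unit $u$ and $\tau'\sim P_0$, the variable $X=\langle u,\Psi^*(\tau')-\Psi^*(\tau)\rangle$ has mean $\langle u,\ell\rangle$, and $\Pr(|X|>(\Lambda+t)/r)\le2e^{-t}$.

**(b)** $\|\ell\|\le\Lambda/r$. If $\|x\|\le r/(2\Lambda)$, then $U(x)\le22\Lambda^2\|x\|^2/r^2$.

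**(c)** With $M_0=2\Lambda/r+d\log(1/r)+Q$ and $\kappa\in(0,1)$, we have $q((1-\kappa)C_{M_0})\ge1-\kappa(d+\Lambda)-e^{-Q}$.

**(d)** $\mathrm{TV}(q,q(\cdot+w))\le(d+\Lambda)\|w\|/r$.

*Proof.* (a) By (1), $\log\mathbb Ee^{tX}=V(tu)-V(0)$. Differentiate at 0 to get the mean, and apply Markov's inequality at $t=\pm r$ to get the tail.

(b) Convexity gives $r\langle u,\ell\rangle\le V(ru)-V(0)\le\Lambda$. Hence $\|\ell\|\le\Lambda/r$ and $U\le2\Lambda$ on $B_r$. Put $\lambda=r/(2\Lambda)$ and $\bar X=X-\mathbb EX$. Convexity gives $\log\mathbb Ee^{\pm\lambda\bar X}=U(\pm\lambda u)\le1$. For $|t|\le\lambda$, the exponential series then gives $\mathbb Ee^{t\bar X}\le1+2e(t/\lambda)^2$, which implies the claim.

(c) Where $U>M_0$ in $C$, we have $V>M_0-\Lambda/r$. Also $\int_Ce^{-V}\ge e^{-\Lambda}r^d\,\mathrm{vol}(B_1)$. Thus $q(C_{M_0})\ge1-e^{-Q}$. For $y\in C$ and $z\in B_r$,

$$(1-\kappa)y+\kappa z\in C\qquad\text{and}\qquad V((1-\kappa)y+\kappa z)\le V(y)+\kappa\Lambda.\tag{3}$$

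Taking $z=0$ and changing variables gives $q((1-\kappa)C_{M_0})\ge(1-\kappa)^de^{-\kappa\Lambda}q(C_{M_0})$.

(d) We may assume that $\kappa=\|w\|/r\in(0,1)$. Apply (3) with $z=0$ and with $z=w/\kappa$. The same change of variables gives $\int\min\{q(x),q(x+w)\}\,dx\ge(1-\kappa)^de^{-\kappa\Lambda}$. ∎

**Lemma A.4** (Overlap). For $x,y\in\Theta$, polynomially many probes estimate $H(x,y)=\sum_{\tau'}\sqrt{P_x(\tau')P_y(\tau')}$ to any inverse-polynomial accuracy, with negligible failure probability.

*Proof.* Draw $n$ responses at each task, with empirical laws $\hat P_x$ and $\hat P_y$. Let $\hat H$ be the infimum of

$$\tfrac12\big(\hat P_xe^{f}+\hat P_ye^{-f}\big)\qquad\text{over }f=\tfrac12\langle y-x,\Psi(\cdot)\rangle+c,\quad\Psi\in\mathcal G,\ c\in\mathbb R.\tag{4}$$

The function $f=\frac12\log(P_y/P_x)$ is allowed. For this choice, both averages have mean $H$ and variance at most $1/n$. Hence $\hat H\le H+4/\sqrt n$ with probability at least $15/16$.

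For the other direction, fix any allowed $f$, and let $S_t=\{e^{2f}\ge1/t\}$ and $m(t)=\sum_{\tau'}\min\{P_x(\tau'),tP_y(\tau')\}$. Direct integration shows that

$$H=\frac14\int_0^\infty\frac{m(t)}{t^{3/2}}\,dt,\qquad\tfrac12\big(\hat P_xe^{f}+\hat P_ye^{-f}\big)=\frac14\int_0^\infty\frac{\hat P_x(S_t)+t\hat P_y(S_t^c)}{t^{3/2}}\,dt.$$

On $n$ points, the sets $S_t$ induce at most $(n+1)(n^2+1)^p$ patterns, because comparisons determine the ordering of the points. By Fact 1, their empirical probabilities are uniformly within an inverse-polynomial $\xi$ of the truth. The second numerator is then at least $\max\{0,m(t)-(1+t)\xi\}$. Since $m(t)\le\min\{1,t\}$,

$$\hat H\ge H-\frac14\int_0^\infty\frac{\min\{(1+t)\xi,1,t\}}{t^{3/2}}\,dt\ge H-3\sqrt\xi.$$

The median of $O(Q)$ repetitions has negligible failure probability. ∎

**Lemma A.5** (Curvature oracle). Let $M$, $1/\kappa$ and $1/\zeta$ be polynomial, with $\kappa,\zeta<1$. In a good frame, polynomially many probes produce $\hat U(x)\in\mathbb R\cup\{\infty\}$ such that, except with negligible probability:

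1. if $\hat U(x)$ is finite, then $x\in C$ and $|\hat U(x)-U(x)|\le\zeta$;
2. if $x\in(1-\kappa)C_M$, then $\hat U(x)$ is finite.

*Proof.* Return $\infty$ if $x\notin C$. Otherwise put $n=\lceil M/\kappa+44\Lambda^2/(r^2\zeta)\rceil$ and $x_j=jx/n$. By (1), $H(x,y)=Z(\frac{x+y}2)/\sqrt{Z(x)Z(y)}$. Therefore

$$\Delta_j:=U(x_{j+1})-2U(x_j)+U(x_{j-1})=-2\log H(x_{j-1},x_{j+1}).$$

Summing twice gives

$$U(x)=nU(x/n)+\sum_{j=1}^{n-1}(n-j)\Delta_j.$$

Estimate each overlap to within $\zeta/(20n^2)$. If any estimate is below $1/2$, return $\infty$. Otherwise return the sum over $j$, computed from the estimates. Its estimation error is at most $\zeta/2$, and $nU(x/n)\le\zeta/2$ by Lemma A.3(b). This proves the first claim.

If $x\in(1-\kappa)C_M$, the convex function $t\mapsto U(tx)$ has slope in $[0,M/\kappa]$ on $[0,1]$. Thus $\Delta_j\le1$, and every overlap is at least $e^{-1/2}>0.6$. ∎

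### A.4 Learning the slope

**Lemma A.6** (Labels from one posterior sample). Let $\eta$ be inverse polynomial. Given a good frame and $\theta\sim q$, polynomially many probes produce a polynomially bounded vector $Y$ with $\|\mathbb EY-\ell\|\le\eta$.

*Proof.* Let $\sigma$ be the logistic function, with $\sigma(-\infty)=0$. Fix a coordinate $i$, and let $w=he_i$ with $0<h\le r/\Lambda$. Using Lemma A.5 with $M=M_0$, set

$$Y_i=\frac2h\Big[\sigma\big(\hat U(\theta)-\hat U(\theta+w)\big)-\sigma\big(\hat U(\theta)-\hat U(\theta-w)\big)\Big].$$

If $\hat U(\theta)=\infty$, set $Y_i=0$. In all cases $|Y_i|\le2/h$.

First consider the ideal label $Y_i^\circ$, computed from the function that equals $U$ on $C$ and $\infty$ elsewhere. Put $b_\pm=\log(q(\theta\pm w)/q(\theta))$ and $t=h\ell_i$, so that $|t|\le1$. The two arguments of $\sigma$ are $b_++t$ and $b_--t$. By translation,

$$\mathbb E\sigma(b_+)=\int\frac{q(x)q(x+w)}{q(x)+q(x+w)}\,dx=\mathbb E\sigma(b_-).$$

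Taylor's theorem therefore gives

$$\big|\mathbb EY_i^\circ-2\ell_i\,\mathbb E[\sigma'(b_+)+\sigma'(b_-)]\big|\le4h\ell_i^2.$$

Let $v=\mathrm{TV}(q,q(\cdot+w))$. We have $\sigma'=\frac14-(\sigma-\frac12)^2$ and $\mathbb E|\sigma(b_\pm)-\frac12|\le v$. Hence $\mathbb E\sigma'(b_\pm)\in[\frac14-\frac v2,\frac14]$, and

$$|\mathbb EY_i^\circ-\ell_i|\le2v|\ell_i|+4h\ell_i^2.$$

By Lemma A.3(b,d), an inverse-polynomial $h$ makes this at most $\eta/(2d)$.

It remains to compare $Y_i$ with $Y_i^\circ$. Let $C'=(1-\kappa)C_{M_0}$ and $\omega=1-q(C')$. Apart from negligible failures, each logistic term has three sources of expected error.

- The event $\theta\notin C'$ contributes at most $\omega$.
- Inexact finite answers contribute at most $\zeta$.
- An infinite answer at $\theta\pm w\in C\setminus C'$ contributes at most $e\omega$, because $\sigma(b_\pm\pm t)\le e\,q(\theta\pm w)/q(\theta)$.

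Thus $\mathbb E|Y_i-Y_i^\circ|$ is at most $(4/h)(\zeta+4\omega)$ plus a negligible term. By Lemma A.3(c), inverse-polynomial $\zeta$ and $\kappa$ make this at most $\eta/(2d)$. ∎

**Lemma A.7** (Slope). Let $\zeta$ be inverse polynomial. Polynomially many tasks suffice to train and run a procedure that maps a fresh $\tau$ to a pair $(E,\hat\ell)$ such that, with probability at least $1-\zeta$, the frame $E$ is good, $\theta\in E$, and $\|\hat\ell-\ell\|\le\zeta$.

*Proof.* Put $\eta^2=\zeta^3/100$. After localizing a task, draw $n$ responses $\tau_j$ at the center of its frame. Define

$$\ell^\Psi=\frac1n\sum_j\mathrm{clip}\big(\Psi(\tau_j)-\Psi(\tau)\big),$$

where each coordinate is clipped to $\pm(\Lambda+Q)/r$. By Lemma A.3(a), in a good frame, clipping affects $\Psi^*$ with negligible probability and causes negligible bias. A polynomial $n$ therefore gives $\mathbb E\|\ell^{\Psi^*}-\ell\|^2\le\eta^2$.

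Draw $K$ fresh training tasks, localize them, and label each by Lemma A.6 using its known $\theta$. Among the beliefs for which no training term is clipped, choose $\hat\Psi$ to minimize the empirical mean of $\|\ell^\Psi-Y\|^2$ to within $\eta^2$. Set $\hat\ell=\ell^{\hat\Psi}$.

This loss is polynomially bounded. Rounding the clipped terms to a fine inverse-polynomial grid changes it by at most $\eta^2/4$, and the rounded loss depends on polynomially many comparisons. By Fact 1, a polynomial $K$ makes the empirical and expected losses uniformly $\eta^2$-close, for any distribution of examples. Fix this $K$, and apply Lemma A.2 with $\delta=\zeta/(2K+2)$.

With probability at least $1-\zeta/2$, localization succeeds on all $K$ training tasks and on the target. Condition on this event and on the trained localizer. The $K+1$ examples remain i.i.d., and each has $\theta\sim q$ given $(\tau,E)$.

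Thus $m=\mathbb E[Y\mid\tau,E]$ is within $\eta$ of $\ell$. The responses $\tau_j$ are independent of $Y$ given $(\tau,E)$, so the expected loss is $\mathbb E\|\ell^\Psi-m\|^2$ plus a constant. Except with negligible probability over training,

$$\mathbb E\|\hat\ell-m\|^2\le\mathbb E\|\ell^{\Psi^*}-m\|^2+3\eta^2\le7\eta^2.$$

Hence $\mathbb E\|\hat\ell-\ell\|^2\le16\eta^2$, and Markov's inequality finishes the proof. ∎

### A.5 Sampling

At low temperature $V$ can be arbitrarily steep, and the curvature oracle may then return $\infty$. We therefore sample from a Lipschitz substitute.

**Lemma A.8** (Sampling). There is an inverse-polynomial $\zeta_0$ with the following property. Given a good frame and $\|\hat\ell-\ell\|\le\zeta_0$, polynomially many probes produce a sample within $\varepsilon/2$ of $q$ in total variation.

*Proof.* Let $W=V-V(0)+\Lambda$ on $C$, and $W=\infty$ elsewhere. Then $W\ge0$, $W(0)=\Lambda$, and $W\le2\Lambda$ on $B_r$. Set

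$$\kappa=\frac{\varepsilon}{20(d+\Lambda)},\qquad M=\frac2\kappa\Big(2\Lambda+d\log\frac1r+Q\Big),$$

$$F(x)=\min_{a\ge1}\big\{aW(x/a)+M(a-1)\big\}.$$

The perspective $aW(x/a)$ is jointly convex, so $F$ is convex. We have $0\le F\le W$. Taking $a=\max\{1,\|x\|/r\}$ gives $F(x)\le2M\max\{1,\|x\|/r\}$. A convex function with this growth is $G$-Lipschitz, where $G=2M/r$. Let $\mu\propto\exp(-F-\kappa\|x\|^2/2)$.

**Step 1: $\mu$ is close to $q$.** If $a\le1+\kappa$, convexity gives $W(x/a)\ge W(x/(1+\kappa))-\kappa\Lambda$. If $a>1+\kappa$, the objective is at least $M\max\{\kappa,\|x\|-1\}$, because it is finite only when $a\ge\|x\|$. Hence

$$e^{-F(x)}\le e^{\kappa\Lambda}e^{-W(x/(1+\kappa))}+e^{-M\kappa/2}e^{-M(\|x\|-1)_+/2}.$$

Since $M\ge4d$, the last term has integral at most $2e^{-M\kappa/2}\mathrm{vol}(B_1)\le2e^{-Q}\int e^{-W}$. Together with $F\le W$, this gives the pointwise bound

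$$\mu\ge\frac{e^{-\kappa/2}}{e^{\kappa(d+\Lambda)}+2e^{-Q}}\;q.$$

Thus $\mathrm{TV}(\mu,q)\le\varepsilon/4$.

**Step 2: $F$ can be evaluated.** Let $\|x\|$ be polynomial, and put $\bar a=2+2\max\{1,\|x\|/r\}$. By the upper bound on $F$, a minimizer $a^*$ satisfies $a^*\le\bar a-1$ and $x/a^*\in C_{M'}$, where $M'=M\bar a+\Lambda/r$.

Take a grid of spacing $\eta\le1/2$ in $[1,\bar a]$. At each grid point $a$, call Lemma A.5 at $x/a$ with parameters $(M',\eta/\bar a,\eta)$. Return the smallest value of

$$a\big(\hat U(x/a)+\langle\hat\ell,x/a\rangle+\Lambda\big)+M(a-1).$$

Each finite value is within $\bar a(\eta+\zeta_0)$ of the true objective. Some grid point lies in $[a^*+\eta,a^*+2\eta]$. At that point $x/a\in(1-\eta/\bar a)C_{M'}$, so the answer is finite. Convexity also gives $aW(x/a)\le a^*W(x/a^*)+(a-a^*)\Lambda$. The total error is therefore at most

$$2\eta(\Lambda+M)+\bar a(\eta+\zeta_0).\tag{5}$$

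**Step 3: approximate values suffice.** Run the sampler of Fact 3 with $h=1/(100G^2Q)$, starting from $N(0,I/\kappa)$. Since $F\ge0$, the initial KL divergence is at most the initial mean of $F$, which is polynomial. By Pinsker's inequality, polynomially many steps reach total variation $\varepsilon/8$.

Each step requires a draw from the density proportional to $e^{-F(x)}N(x;c,h'I)$, where $c=Y/(1+\kappa h)$ and $h'=h/(1+\kappa h)$. Propose from this Gaussian, and accept with probability $\min\{1,e^{F(c)-F(x)-1}\}$.

On $\{G\|x-c\|\le1\}$ this is exact rejection sampling, with acceptance probability at least $e^{-2}$. Since $d\le Q$, the complement has negligible Gaussian mass, even after weighting by $e^{G\|x-c\|}$. Thus $O(Q)$ trials implement each step with negligible error.

Except with negligible probability, all queried points have polynomial norm, since they arise from polynomially many Gaussian increments and contractions. The number of evaluations and this norm bound do not depend on $\eta$ or $\zeta_0$. An error of $\xi$ in the values of $F$ changes each acceptance probability by at most $2\xi$. By (5), inverse-polynomial $\eta$ and $\zeta_0$ let us couple the exact and approximate runs so that they differ with probability at most $\varepsilon/16$. ∎

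### A.6 Bayes optimality

**Main Theorem** (Bayes Optimality from Polynomially Many Tasks). There is an absolute constant $c$ such that the following holds. Let $\rho$ be a log-concave density on $\mathbb R^d$, let $\mathcal G$ have dimension at most $p$, and let $0<\varepsilon<1/2$.

**Claim:** There is a learner that assigns at most $(d+p+\log|\mathcal T|+1/\varepsilon)^c$ tasks, all in the support of $\rho$, and has the following guarantees for every demonstrator that is subjectively rational over $\mathcal G$.

**(i)** It outputs $\hat\theta$ with $\mathbb E_\tau\,\mathrm{TV}\big(\mathrm{Law}(\hat\theta\mid\tau),\mathrm{Law}(\theta\mid\tau)\big)\le\varepsilon$.

**(ii)** Suppose $R_\theta(s)$ is linear in $\theta$ and $\mathbb E_\rho R_\theta(s)^2\le1$ for every state $s$. Then it outputs $\hat R$ with $\mathbb E\sup_s|\hat R(s)-\bar R(s)|\le\varepsilon$. Under any dynamics, an optimal policy for $\hat R$ has regret at most $2\varepsilon$.

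*Proof.* The quantity in (i) equals the total variation distance between the laws of $(\tau,\hat\theta)$ and $(\tau,\theta)$.

**Uniform priors.** Apply Lemma A.7 with $\zeta=\min\{\zeta_0,\varepsilon/4\}$, and then Lemma A.8. Given $(\tau,E,\hat\ell)$, the target still follows its posterior. Conditioning that posterior on $E$ costs $\Pr(\theta\notin E)\le\varepsilon/4$ on average. A bad frame or slope costs at most $\varepsilon/4$, and sampling costs $\varepsilon/2$.

The parameters are chosen in the order of Lemmas A.8, A.7 and A.2. Each is polynomial in those chosen before it, so the total cost is polynomial.

**Log-concave priors.** Write $\rho\propto e^{-f}$, with $f$ closed and convex and $\min f=f(x_0)=0$. Since $f((x+x_0)/2)\le f(x)/2$, we have $\int e^{-f/2}\le2^d\int e^{-f}$. Hence $\rho(f>t)\le\varepsilon$ for $t=2d+2\log(1/\varepsilon)$. With $k=\lceil t^2/\varepsilon\rceil$, consider the convex body

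$$\Theta=\{(\theta,y)\in\mathbb R^{d+k}:f(\theta)\le t,\ \ 0\le y_i\le1-f(\theta)/k\text{ for all }i\}.$$

The uniform law on $\Theta$ has $\theta$-marginal proportional to $(1-f/k)^k$ on $\{f\le t\}$. This function lies between $e^{-f-\varepsilon}$ and $e^{-f}$, so the marginal is within $2\varepsilon$ of $\rho$. Pad the beliefs with zeros, which leaves $p$ unchanged, and run the learner for $\Theta$. Its error under $\rho$ is at most $5\varepsilon$. Rescale $\varepsilon$.

**Limits of demonstrators.** Suppose $P^{(j)}_x\to P_x$ for every $x$. The learner does not depend on $j$ and has a fixed budget. Couple its runs under $P^{(j)}$ and $P$ until they first disagree. The probability of disagreement is at most the expectation, under $P$, of $\sum_x\mathrm{TV}(P_x^{(j)},P_x)$, where $x$ ranges over the target and the assigned tasks. This tends to zero by dominated convergence, so (i) passes to the limit.

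**Rewards and policies.** Choose linear coordinates in which $\mathbb E_\rho\theta\theta^\top=I$. Then $\sup_s|R_x(s)|\le\|x\|$. Run $m$ independent copies of (i) on $\tau$, with accuracy $\varepsilon'$. Project their outputs onto $B_b$, and let $\bar\theta$ be the average. Then

$$\mathbb E\big\|\bar\theta-\mathbb E[\theta\mid\tau]\big\|\le\frac db+2b\varepsilon'+\frac b{\sqrt m}.$$

The three terms bound the projection error, the error in the sampling law, and the averaging error. Take $b=3d/\varepsilon$, $\varepsilon'=\varepsilon/(6b)$, $m=\lceil9b^2/\varepsilon^2\rceil$, and $\hat R=R_{\bar\theta}$. Every policy's returns under $\hat R$ and $\bar R$ differ by at most $\sup_s|\hat R(s)-\bar R(s)|$, which gives the regret bound. ∎

### A.7 Running time for linear beliefs

We count real arithmetic operations, including elementary functions and uniform or Gaussian draws.

**Proposition A.9.** Let $\rho$ be uniform on $[-1,1]^d$. Suppose (1) holds with $\Psi^*=A^*\phi$, where $\|\phi\|_\infty\le1$ and $A^*\in[-B,B]^{d\times D}$ for a known $B\ge1$. With $p=dD$, the learner can be implemented in time $\mathrm{poly}(Q,\log B)$. Its task count does not depend on $B$.

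*Proof.* Only the three optimizations over beliefs need attention. We use two consequences of the ellipsoid method for a convex body in $\mathbb R^p$ with a separation oracle (Grötschel et al., 1988, Chapter 4). Convex functions can be approximately minimized over the body. One can also find an inscribed ellipsoid whose dilation by $2p^{3/2}$ contains the body. Both take time polynomial in $p$ and in the logarithms of the radii, range and accuracy involved.

In Lemma A.2, the matrices in $[-B,B]^{d\times D}$ that make no training error form a polytope. This polytope contains an inverse-polynomial ball about 0. Let the inscribed ellipsoid have center $A_0$ and semi-axes $A_1,\dots,A_p$. When $A^*$ is in the polytope, every linear functional $\lambda$ satisfies

$$|\lambda(A^*)|\le|\lambda(A_0)|+2p^2\max_j|\lambda(A_j)|\le2p^2\max_{j,\pm}|\lambda(A_0\pm A_j)|.$$

So whenever $A^*$ fires at level $\chi\ge2p^2$, one of the $2p$ matrices $A_0\pm A_j$ fires at level 1. The one that fires most often satisfies $(*)$.

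In Lemma A.4, the logarithm of (4) is convex and Lipschitz in $(A,c)$, and we may restrict to $|c|\le dDB$.

In Lemma A.7, the problem is convex least squares over a polytope. Each cut enlarges the axes of a frame by at most a constant factor, so this polytope contains a ball of radius $e^{-\mathrm{poly}(Q)}$ about 0. Approximate minimizers suffice in both lemmas. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

**Construction.** Let $n=d-1$, and let $\theta=(\theta_0,\dots,\theta_n)$ be uniform on $[-1,1]^d$. The agent makes $n$ choices $a_i\in\{\pm1\}$, and each leads to a state with reward $a_i\theta_i$. It then chooses $z\in\{-1,0,1\}$ and receives $z\theta_0$ for $n$ steps. The normalized return is

$$\frac1{2n}\sum_ia_i\theta_i+\frac{z\theta_0}2.$$

A behavior is $\tau=(a,z)$, so $\log|\mathcal T|\le d$. The demonstrator is myopic in a known way:

$$\langle\theta,\Psi^*(a,z)\rangle=\beta\Big(\sum_ia_i\theta_i+\kappa z\theta_0\Big),\qquad\kappa=\frac1{100n},\qquad\beta\ge\frac{100(n+10)}\kappa.$$

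Draw independent uniform signs $u_a$ for $a\in\{\pm1\}^n$, and set $\nu(a,z)=\mathbf 1\{z\ne u_a\}$. After each path, one final action is unavailable to the demonstrator. The learner may use all actions.

**Idealized behavior.** Define $\tau^\circ$ by $a_i=\operatorname{sign}\theta_i$, with $z=0$ if $\operatorname{sign}\theta_0=u_a$ and $z=\operatorname{sign}\theta_0$ otherwise. Suppose that $|\theta_i|\ge\kappa$ for all $i\ge1$ and that $|\theta_0|\ge0.01$. Then the exponent of $\tau^\circ$ exceeds that of every other available behavior by at least $\beta\kappa/100$. Therefore

$$\Pr(\tau\ne\tau^\circ)\le0.02+2^{n+1}e^{-n-10}\le0.021.$$

Replacing the target behavior by $\tau^\circ$ changes any rule's expected return by at most $0.042$. A rule that knows $u$ recovers every sign of $\theta$ from $\tau^\circ$ and earns $1/2$.

**The learner.** Let $\mathcal D$ be the learner's transcript on $K$ tasks, including its random seed. Each response carries at most $d$ nats, so $\sum_aI(u_a;\mathcal D)\le I(u;\mathcal D)\le Kd$. The inequalities of Pinsker and Cauchy–Schwarz give

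$$\gamma:=2^{-n}\sum_a\mathbb E\big|\mathbb E[u_a\mid\mathcal D]\big|\le\sqrt{2Kd/2^n}\le0.1.$$

Given $\tau^\circ$, the first $n$ choices earn at most $1/4$. On $\{z\ne0\}$, the final choice earns at most $1/8$. On $\{z=0\}$ we have $\theta_0=u_a|\theta_0|$. This event has probability $1/2$, and on it $a$ is uniform and independent of $(u,\mathcal D)$, because the learner is amortized. The final choice therefore earns at most $\gamma/8$ there.

Averaged over $u$, the regret is at least

$$\tfrac12-\tfrac38-\tfrac{0.1}8-0.084>\tfrac1{40}.$$

The argument also applies to the limit $\beta\to\infty$ with fixed tie-breaking. In that case, repeated demonstrations of a task are identical. ∎

### B.2 Proof of Proposition 2

**(a)** Let $\theta$ be uniform on $[-1,1]^d$, and let $u$ be uniform on $\{\pm1\}^d$. The demonstrator reports $\tau=1$ exactly when $\langle u,\theta\rangle>d-1$. This is an exact maximizer with linear beliefs $\Psi(\tau)=\tau u$.

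The $2^d$ possible regions are disjoint, so each assigned task tests at most one value of $u$. Given $\tau=1$, the learner's output lies in the correct region with probability at most $(K+1)2^{-d}$, on average over $u$. The posterior is supported on that region.

**(b)** Let $\theta$ be uniform on $[-1,1]$, and let action $z\in\{-1,0,1\}$ earn $z\theta$. Draw signs $u_a$ as in Section B.1. In each episode, nature draws $a$ uniformly from $\{\pm1\}^n$. The demonstrator maximizes $z\theta$ subject to $z\ne u_a$, and the learner sees $(a,z)$.

The Bayes return is $1/2$. The target's value of $a$ recurs among the $K$ assigned tasks with probability at most $K2^{-n}$. If it does not recur and $z=0$, the sign of $\theta$ is uniform given everything the learner has seen. The learner therefore earns at most $\frac14+\frac14K2^{-n}$, on average over $u$. ∎

## C Proof of Theorem 3

We use the regret bound of Zinkevich (2003). Suppose the gradients have norm at most $G$ and the comparator is within distance $D$ of the starting point. Then $n$ projected gradient steps of size $D/(G\sqrt n)$ have linear-loss regret at most $DG\sqrt n$.

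Start with $A_1=0$. For task $k$, let $\bar\phi$ be the mean feature vector of its $N$ demonstrations. From any $x_1\in\Theta$, repeat for $t=1,\dots,n$:

$$\tau_t\sim P_{x_t},\qquad v_t=\phi(\tau_t)-\bar\phi,\qquad x_{t+1}=\mathrm{Proj}_\Theta\Big(x_t-\frac{A_kv_t}{2B\sqrt n}\Big).$$

Output $\hat\theta_k=\frac1n\sum_tx_t$. Once $\theta_k$ is revealed, form $G_k=\frac1n\sum_t(x_t-\theta_k)v_t^\top$. Let $A_{k+1}$ be the projection of $A_k+BG_k/(2\sqrt K)$ onto the Frobenius ball of radius $B$.

Since $\|A_kv_t\|\le2B$ and $\|G_k\|_F\le2$, the two regret bounds are

$$\langle A_k,G_k\rangle\le\frac{2B}{\sqrt n},\qquad\sum_k\langle A^*-A_k,G_k\rangle\le2B\sqrt K.$$

Given the past, $v_t$ has mean $b(x_t)-b(\theta_k)+(b(\theta_k)-\bar\phi)$. We also have $\mathbb E\|b(\theta_k)-\bar\phi\|^2\le1/N$. The assumption on $A^*$, followed by the inequalities of Young and Jensen, gives

$$\mathbb E\langle A^*,G_k\rangle\ge\frac1{2n}\sum_t\mathbb E\|x_t-\theta_k\|^2-\eta-\frac{B^2}{2N}\ge\frac12\,\mathbb E\|\hat\theta_k-\theta_k\|^2-\eta-\frac{B^2}{2N}.$$

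Averaging over $k$ and applying the two regret bounds proves the theorem. ∎
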